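# Sharp sampling thresholds for nonparametric regression based on Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel and nearest neighbor regression estimators built from whole Gaussian curves are consistent under the Besicovitch condition. We determine exactly when this survives a linear approximation of the curves: an explicit Hilbert–Schmidt distance must stay bounded. For curves sampled at $p$ points the answer is not monotone in $p$. With $n$ Brownian paths, $k$ neighbors and $L=\log(n/k)$, consistency is preserved for $p\le 4L/\log L$ and for $p\gtrsim L^{3/2}$, and it can fail almost completely in between. We find both thresholds for every Sobolev smoothness, and also for eigenfunction expansions. Above the upper grid threshold we transfer rates of convergence. Below it, no procedure can identify the nearest neighbors from the sampled values.

## 1. Introduction

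Nonparametric regression with a functional covariate is usually analyzed as if whole trajectories were available [7]. In that *full model*, the consistency of kernel and nearest neighbor estimators rests on a differentiation property of the regression function, the Besicovitch condition [1, 5, 8]. The estimators actually computed use $p$ grid values or $p$ basis coefficients of each curve.

Forzani, Fraiman and Llop [9] asked when consistency and rates pass from the first kind of estimator to the second. They proposed sufficient conditions which compare the error in the distances with the bandwidth. For the estimation of the mean, the exact cost of sampling is known: there is one threshold, beyond which the grid is as good as the curve [4]. For local averaging one can choose $p$ by data splitting [2], but this does not say which grids are safe. This paper answers the following question for Gaussian curves.

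* For exactly which approximations, and which joint growth of $n$ and $p$, does the Besicovitch condition for the whole curves imply the consistency of the computed estimator?

Take Brownian motion on an equispaced grid, use $k$ neighbors, and put $L=\log(n/k)$. The implication holds if and only if

$$\min\{\,p\,e^{-4L/p},\ L^3/p^2\,\}\quad\text{stays bounded.}$$

Thus refining the grid can destroy consistency, and refining it further restores it. When the condition fails, there is a $0$–$1$ valued regression function whose risk tends to $0$ with whole curves, but is infinitely often close to $1$ with sampled curves.

The reason is that a near neighbor of a typical curve need not be a typical curve. Its law is comparable to a Gaussian law whose covariance depends on the distance and on the bandwidth. The Besicovitch condition controls the regression function under the laws produced by the true distance, and the sampled distance may produce a law far from all of them.

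The closest earlier work concerns the full model. Preiss [12] and Preiss, Riss and Tišer [13] showed that differentiation can fail for Gaussian measures. Wang, Yu, Zhang, Zhang and Zhao [16] characterized the Gaussian measures for which it holds for all bounded functions. They also write Gaussian averages as mixtures of ball averages and construct small sets which fill typical balls, two devices used below. The role of the law of a selected neighbor goes back to Stone [15] and is developed in [10]. Exponential tilting with normal approximation is a standard approach to small balls; see [14], and [6] for random centers. The new steps here are a comparison of neighbor laws with dimension-free constants, a test which separates one such law from all those of the full model, and sharp estimates of the effect of a grid.

Section 2 describes the full model. Section 3 states the general criterion (Theorem 1). Section 4 applies it to discretization, smoothing and eigenfunction expansions, and treats rates. The proofs are in Appendices A and B.

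## 2. Consistency results for fully observed curves

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. Let $\mathcal H$ be a separable Hilbert space with norm $\|\cdot\|$ and distance $d$. We make the following assumptions.

* **K1)** The kernel is regular: $c_1\mathbb I_{[0,1]}\le K\le c_2\mathbb I_{[0,1]}$ with $c_1>0$.
* **F1)** $X$ has a centered Gaussian law $\mu$ on $\mathcal H$, with infinitely many positive covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.
* **F2)** The pairs $(X,Y),(X_1,Y_1),\dots$ are i.i.d., with $\mathbb E(Y|X)=\eta(X)$ and $\operatorname{var}(Y|X)=\sigma^2<\infty$.
* **F3)** The function $\eta$ is bounded and satisfies the Besicovitch condition: as $r\to0$,

$$\omega(X,r):=\frac1{\mu(\mathcal B(X,r))}\int_{\mathcal B(X,r)}|\eta(y)-\eta(X)|\,d\mu(y)\to0\quad\text{in probability.}$$

Here $\mathcal B(x,r)$ is the closed ball. With $0/0=0$, let

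$$\widehat\eta_n(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad W_i(x)=\frac{K(d(x,X_i)/h)}{\sum_jK(d(x,X_j)/h)}.\tag{1}$$

We consider two choices of the bandwidth $h$.

* *The $k$-NN estimator.* Here $h$ is the distance from $x$ to its $k$th nearest neighbor, where $k=k_n\to\infty$ and $k/n\to0$. We put $L=\log(n/k)$.
* *The kernel estimator.* Here $h=h_n\to0$ is deterministic, and $n\mu(\mathcal B(X,h_n))\to\infty$ in probability.

Consistency means that $\mathbb E(\widehat\eta_n(X)-\eta(X))^2\to0$. The following known result, which our proofs do not use, shows that F3 is a real restriction whenever the eigenvalues decay polynomially.

**Proposition 1** (from Theorem D in [16]). *Under F1, every bounded Borel function satisfies F3 if and only if $\sup_{t>0}\#\{j:t<\lambda_j\le2t\}<\infty$.*

The next statement is the benchmark for sampled curves. It is the case of Theorem 1(a) in which the curves are left unchanged.

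**Proposition 2.** *Under K1 and F1–F3, both estimators are consistent.*

Results of this kind in general metric spaces appear in [5, 8, 9]. As discussed in [10], the general $k$-NN argument needs the almost sure version of F3. For Gaussian laws, convergence in probability suffices.

## 3. Consistency results for discretely sampled curves

Suppose now that each curve is seen through a map $F_n$, about which we assume only the following.

* **H1)** $F_n$ is a $\mu$-measurable linear map with values in $\mathcal H$, and $\mathbb E\|F_nX-X\|^2\to0$.

Put $d_n(x,y)=\|F_nx-F_ny\|$. Let $\widetilde\eta_n$ be either estimator of Section 2, with $d_n$ replacing $d$ both in (1) and in the description of the bandwidth. We say that *consistency transfers* if $\widetilde\eta_n$ is consistent in every model satisfying F2 and F3.

Let $\mathcal K$ be the Cameron–Martin space of $\mu$ [3], with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Define positive trace class operators on $\mathcal K$ by

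$$\langle Qf,f\rangle=\|f\|^2,\qquad\langle Q_nf,f\rangle=\|F_nf\|^2.$$

The eigenvalues of $Q$ are the $\lambda_j$, and H1 implies that $Q_n\to Q$ in trace norm. For a positive trace class operator $A$, put

$$\Phi(A)=A(I+A)^{-2},\qquad J(A)=\tfrac12\operatorname{tr}\big[\log(I+A)-\Phi(A)\big],\qquad\bar S(A)=\tfrac12\operatorname{tr}\big[I-(I+A)^{-2}\big].$$

As $t$ runs over $(0,\infty)$, $J(tQ_n)$ increases from $0$ to $\infty$, and $2\bar S(tQ_n)/t$ decreases from $2\operatorname{tr}Q_n$ to $0$. For large $n$ we can therefore define $t_n$ by

$$J(t_nQ_n)=L\quad(k\text{-NN}),\qquad 2\bar S(t_nQ_n)/t_n=h_n^2\quad(\text{kernel}).\tag{2}$$

With $\|\cdot\|_2$ denoting the Hilbert–Schmidt norm, let

$$\Gamma_n=\inf_{s\ge0}\|\Phi(t_nQ_n)-\Phi(sQ)\|_2 .$$

**Theorem 1.** *Assume K1, F1 and H1.*

*(a) If $\Gamma_n$ is bounded, consistency transfers.*

*(b) If $\Gamma_n$ is unbounded, then for every $\varepsilon>0$ there is an open set $O\subset\mathcal H$ such that $\eta=\mathbb I_O$ satisfies F3 and, for every $\sigma^2\ge0$,*

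$$\limsup_{n\to\infty}\mathbb E(\widetilde\eta_n(X)-\eta(X))^2\ge1-\varepsilon .$$

**Remark 1.** By Proposition 2, all the full-curve estimators of Section 2 are consistent for the function in (b). That function depends on the sequences of maps and bandwidths, and it is necessarily discontinuous. For bounded continuous $\eta$, Lemma 3 gives consistency under H1 alone.

**Remark 2.** Theorem 1 and its applications to consistency also hold when $X$ has a density with respect to $\mu$ that is bounded above and away from zero, with $\Gamma_n$ still computed from $\mu$. By the Girsanov and Itô formulas, this covers the diffusions $dX=V'(X)\,dt+dW$, $X(0)=0$, with $V\in C_b^2(\mathbb R)$.

## 4. Particular cases

Throughout this section K1 and F1 hold, $\beta>1/2$, and $p=p_n\to\infty$. For $\alpha>0$, let $(\mathrm T_\alpha)$ be the condition that the following sequence is bounded:

$$\min\Big\{p\Big(\frac kn\Big)^{4/p},\ \frac{L^{\alpha+1}}{p^{\alpha}}\Big\}\quad(k\text{-NN}),\qquad\min\Big\{p^{4\beta-1}h_n^4,\ \frac{h_n^{-2(\alpha+1)/(2\beta-1)}}{p^{\alpha}}\Big\}\quad(\text{kernel}).$$

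For the $k$-NN estimator, $(\mathrm T_\alpha)$ holds if $p\le4L/\log L$ or $p\gtrsim L^{1+1/\alpha}$. It fails if, for some $\varepsilon>0$,

$$(4+\varepsilon)L/\log L\le p=o(L^{1+1/\alpha}).$$

### 4.1 Discretization

Let $\mathcal H=L^2[0,1]$, and let $F_nx$ equal $x(i/p)$ on $[i/p,(i+1)/p)$. Then

$$d_n(x,y)^2=\frac1p\sum_{i=0}^{p-1}\big(x(i/p)-y(i/p)\big)^2 .$$

We measure the smoothness of the curves as follows.

* **H2)** $X$ has continuous paths. The space $\mathcal K$ is a closed subspace of the Sobolev space $H^\beta(0,1)$, has an equivalent norm, and contains $C_c^\infty(0,1)$.

Examples are Brownian motion, the Brownian bridge and the Ornstein–Uhlenbeck process ($\beta=1$), $r$ times integrated Brownian motion ($\beta=r+1$), and fractional Brownian motion or a Matérn process of index $\nu$ ($\beta=\nu+\frac12$). Assumption H1 follows from mean square continuity.

**Theorem 2.** *Under H2, consistency transfers if and only if $(\mathrm T_{2\beta})$ holds.*

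The upper threshold $L^{1+1/(2\beta)}$ has a second meaning, which involves no regression function: it is the number of grid points needed to find the neighbors. Put

$$\delta_n=L^{\beta+1/2}p^{-\beta}+L/p .$$

**Theorem 3.** *Assume H2. Let $\mathcal N$ and $\widetilde{\mathcal N}$ be the index sets of the $k$ nearest neighbors of $X$ for $d$ and for $d_n$.*

*(a) For every $r>0$,*

$$\mathbb E\Big(\frac{\#(\mathcal N\setminus\widetilde{\mathcal N})}k\Big)^2\lesssim\delta_n^2+k^{-1}+L^{-r}.$$

*If F2 holds, $\eta$ is bounded and $K=\mathbb I_{[0,1]}$, the same bound holds for $\mathbb E(\widetilde\eta_n(X)-\widehat\eta_n(X))^2$. In particular, suppose that $\sigma^2>0$, that $\gamma_n>0$ is at most a power of $L$, and that $\gamma_n\delta_n^2\to0$. Then*

$$\gamma_n\mathbb E(\widehat\eta_n(X)-\eta(X))^2\to0\quad\Longleftrightarrow\quad\gamma_n\mathbb E(\widetilde\eta_n(X)-\eta(X))^2\to0 .$$

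*(b) Suppose that $\delta_n\to\infty$. Let $\mathcal N^*$ be any set of $k$ indices chosen using $X$, the grid values of $X_1,\dots,X_n$, and independent randomization. Then $\mathbb E\,\#(\mathcal N\cap\mathcal N^*)/k\to0$.*

For Brownian paths, therefore, almost all true neighbors are found when $p/L^{3/2}\to\infty$, and almost none can be found when $p/L^{3/2}\to0$. For unbounded $\gamma_n$, we claim only the sufficiency of $\gamma_n\delta_n^2\to0$.

### 4.2 Smoothing

Let $F_nx=\sum_ix(i/p)\phi_i$ satisfy H1, and suppose that $\|\sum_ic_i\phi_i\|^2\asymp p^{-1}\sum_ic_i^2$ uniformly in $p$ and $(c_i)$. Piecewise linear interpolation is an example. No such method shortens the range of failure.

**Corollary 1.** *Under H2, condition $(\mathrm T_{2\beta})$ is necessary for consistency to transfer. Boundedness of the first term of its minimum is sufficient.*

Theorem 3(b) applies to every smoothing method, linear or not.

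### 4.3 Eigenfunction expansions

Let $F_n$ be the projection on the first $p$ eigenfunctions of the covariance.

**Theorem 4.** *If $\lambda_j\asymp j^{-2\beta}$, consistency transfers if and only if $(\mathrm T_{4\beta-1})$ holds.*

For Brownian motion and the $k$-NN estimator, the upper threshold is now $L^{4/3}$. The lower threshold is unchanged.

**Remark 3.** It is not enough for the approximation error to be small relative to the bandwidth. For Brownian motion, $\mathbb E\|F_nX-X\|^2\asymp1/p$ is $o(h_n^2)$ as soon as $ph_n^2\to\infty$, but in that range Theorem 4 requires $p\gtrsim h_n^{-8/3}$. The perturbation argument of [9] applies a Lipschitz bound to $K$ across the point $1$, where every regular kernel jumps, so it does not cover the present estimators. No result of [9] is used here.

## Appendix A. Proofs of auxiliary results

### A.1 The law of a neighbor

Under $\mu$, the coordinates $x_j$ of a curve in any orthonormal basis of $\mathcal K$ are independent standard normal variables. Expressions such as $\langle Ux,x\rangle$ for trace class $U$, and $|Ux|$ for Hilbert–Schmidt $U$, are defined almost surely through these coordinates.

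Let $A$ be positive and trace class, with eigenvalues $a_j$, and use its eigenbasis. Put

$$\rho_j=\frac{a_j}{1+a_j},\qquad D=D(A)=\sum_j\rho_j^2,\qquad S(x,y)=\frac12\sum_ja_j(x_j-y_j)^2 .$$

For $A=tQ_n$ we have $S=td_n^2/2$. Let $P_A$ be the law of a pair $(x,y)$ in which $x\sim\mu$ and, given $x$, $y$ has $\mu$-density $e^{-S(x,y)}/Z(x)$. We write $E_x$ for expectation under $P_A$ given $x$. Completing squares gives, with independent standard normal $z_j$,

$$y_j=\rho_jx_j+\sqrt{1-\rho_j}\,z_j,\qquad S=\frac12\sum_j\rho_j\big(\sqrt{1-\rho_j}\,x_j-z_j\big)^2,\tag{3}$$

and $-\log Z(x)=\frac12\sum_j[\log(1+a_j)+\rho_jx_j^2]$.

The law $\nu_A$ of $y$ is thus centered Gaussian, with covariance $I-\Phi(A)$ in these coordinates. It is equivalent to $\mu=\nu_0$, and $\frac34I\le I-\Phi(A)\le I$. We also have

$$E_xS=\bar S(A)+\frac12\sum_j(\rho_j-\rho_j^2)(x_j^2-1),\qquad-\log Z(x)-E_xS=J(A)+\frac12\sum_j\rho_j^2(x_j^2-1),\tag{4}$$

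and

$$\mu\{y:S(x,y)\le u\}=Z(x)e^uG(x,u),\qquad G(x,u):=E_x\big[e^{S-u}\mathbb I_{\{S\le u\}}\big].\tag{5}$$

**Lemma 1.** *Let $V$ be a constant plus $\sum_j[\alpha_j(z_j^2-1)+\alpha'_jz_j]$. Suppose that $D/C_0\le\operatorname{var}V\le C_0D$ and $\sum_j(|\alpha_j|^3+|\alpha_j'|^3)\le C_0D$. Then, for all $u$,*

$$\mathbb E\big[e^{V-u}\mathbb I_{\{V\le u\}}\big]\le C(C_0)/\sqrt D .$$

*If $|u-\mathbb EV|\le\kappa\sqrt D$ and $D\ge D_0(\kappa,C_0)$, this expectation is at least $b/\sqrt D$, where $b=b(\kappa,C_0)>0$.*

*Proof.* By the Berry–Esseen theorem, the distribution function of $V$ is within $C/\sqrt D$ of the normal one with the same mean and variance. Every unit interval therefore has probability $O(D^{-1/2})$, and summing a geometric series gives the upper bound.

For $\ell\le\sqrt D$ and $|u-\mathbb EV|\le\kappa\sqrt D$, we also get $\mathbb P(u-\ell<V\le u)\ge(c\ell-2C)/\sqrt D$, with $c=c(\kappa,C_0)>0$. Take $\ell=(2C+1)/c$ and $b=e^{-\ell}$. ∎

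Define

$$\mathcal G=\Big\{w:\ \sum_j\rho_j^2|w_j|^3\le2D,\quad\sum_j\rho_j^2\big(\rho_j^2+(1-\rho_j)w_j^2\big)\ge D/2\Big\}.$$

Under both $\mu$ and $\nu_A$, the first sum has mean at most $1.6D$, the second has mean at least $0.6D$, and both have variance $O(D)$. Hence

$$\mu(\mathcal G^c)+\nu_A(\mathcal G^c)\lesssim1/D.\tag{6}$$

By (3), Lemma 1 applies to $S$ given $x\in\mathcal G$, with an absolute constant $C_0$.

Given balls $B(x)=\{y:S(x,y)\le u(x)\}$, let $\Pi$ be the law of $(x,y)$ when $x\sim\mu$ and $y\sim\mu(\cdot\,|B(x))$. The density of $\Pi$ with respect to $P_A$ can be of order $\sqrt D$. The next lemma shows that this factor disappears when $x$ is integrated out.

**Lemma 2.** *Suppose that either (i) $u(x)\equiv\bar S(A)$, or (ii) $\mu(B(x))\equiv q$ with $|\log(1/q)-J(A)|\le\sqrt D$. For each $\varepsilon>0$ there are $C_\varepsilon$ and $D_\varepsilon$, depending only on $\varepsilon$, such that if $D\ge D_\varepsilon$, then*

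$$\Pi(y\in E)\le\varepsilon+C_\varepsilon\nu_A(E)\qquad\text{for every Borel set }E .$$

*Proof.* Let $\mathcal G_\kappa$ consist of the $x\in\mathcal G$ with

$$\Big|\sum_j\rho_j(x_j^2-1)\Big|+\Big|\sum_j\rho_j^2(x_j^2-1)\Big|\le\kappa\sqrt D .$$

By Chebyshev's inequality, we can fix $\kappa\ge4$ so that $\mu(\mathcal G_\kappa^c)\le\varepsilon/2$ for large $D$. Take $b$ from Lemma 1. In case (i) put $\bar u(x)=\bar S(A)$, and in case (ii) put

$$\bar u(x)=\log q-\log Z(x)+\log(\sqrt D/b).$$

For large $D$ and $x\in\mathcal G_\kappa$, (4) gives $|\bar u(x)-E_xS|\le\kappa\sqrt D$. Hence $G(x,\bar u(x))\ge b/\sqrt D$. In case (ii), (5) then shows that $\{S\le\bar u(x)\}$ has mass at least $q$, so it contains $B(x)$ up to a null set. Since $d\Pi/dP_A=Ze^S\mathbb I_{B(x)}/\mu(B(x))$, in both cases

$$\frac{d\Pi}{dP_A}\le\frac{\sqrt D}b\,e^{V}\mathbb I_{\{V\le0\}}\quad\text{for }x\in\mathcal G_\kappa,\qquad V:=S(x,y)-\bar u(x).\tag{7}$$

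Now condition on $y$. With $v_j=1-\rho_j+\rho_j^2\in[\frac34,1]$ and new independent standard normal $z_j$,

$$x_j=\rho_jy_j/v_j+\sqrt{(1-\rho_j)/v_j}\;z_j .$$

The function $\bar u$ is a constant plus $\frac\theta2\sum_j\rho_jx_j^2$, where $\theta=0$ in case (i) and $\theta=1$ in case (ii). Substitution shows that $V$ has the form required in Lemma 1, with

$$\alpha_j=\frac{\rho_j^{1+\theta}}{2v_j},\qquad\alpha_j'=-\frac{\rho_j(1-\rho_j)^{3/2-\theta}}{v_j^{3/2}}\,y_j .$$

For $y\in\mathcal G$, the conditional variance lies between $D/4$ and $CD$, and the sum of cubes is $O(D)$. The conditional mean of $e^V\mathbb I_{\{V\le0\}}$ is therefore $O(D^{-1/2})$. By (7),

$$\Pi(y\in E)\le\frac\varepsilon2+\frac{\sqrt D}b\,\nu_A(\mathcal G^c)+\frac Cb\,\nu_A(E).$$

By (6), the middle term is at most $\varepsilon/2$ for large $D$. ∎

Put $A_n=t_nQ_n$. Let $\Pi_n$ be the law $\Pi$ built from $d_n$-balls of mass $2k/n$ for the $k$-NN estimator, or of radius $h_n$ for the kernel estimator.

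Equation (2) gives $L\le t_n\operatorname{tr}Q_n/2$ in the first case, and $h_n^2\ge\lambda_1(Q_n)/(1+t_n\lambda_1(Q_n))$ in the second. Hence $t_n\to\infty$. Each eigenvalue $\lambda_j(Q_n)$ tends to $\lambda_j>0$, so $D(A_n)\to\infty$. Lemma 2 now yields, for any Borel sets $E_n$,

$$\nu_{A_n}(E_n)\to0\quad\Longrightarrow\quad\Pi_n(y\in E_n)\to0.\tag{8}$$

**Lemma 3.** *Under $\Pi_n$, $d(x,y)\to0$ in probability. Uniformly over measurable $\varphi$ with values in $[0,1]$, the weights of $\widetilde\eta_n$ satisfy*

$$\mathbb E\sum_iW_i(X)\varphi(X,X_i)\le\frac{2c_2}{c_1}\int\varphi\,d\Pi_n+o(1).\tag{9}$$

*Consequently, if $\eta$ and $g$ are bounded and $\int|\eta(y)-g(x)|\,d\Pi_n\to0$, then $\mathbb E(\widetilde\eta_n(X)-g(X))^2\to0$.*

*Proof.* We have $d_n\to d$ in $L^2(\mu\otimes\mu)$, and balls centered in the support of $\mu$ have positive mass. The radii defining $\Pi_n$ therefore tend to zero in probability. Since $I-\Phi(A_n)\le I$,

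$$\int\|F_ny-y\|^2\,d\nu_{A_n}\le\mathbb E\|F_nX-X\|^2\to0 .$$

The first claim follows from (8) and $d(x,y)\le d_n(x,y)+\|F_nx-x\|+\|F_ny-y\|$.

For the $k$-NN estimator, ties have probability zero and $W_i\le c_2/(c_1k)$. With probability tending to one, the ball of mass $2k/n$ contains at least $k$ observations, and hence all those with positive weight. This gives (9).

For the kernel estimator, $W_i\le c_2/(c_1N)$, where $N$ is the number of observations in the ball. Given which observations these are, each follows $\mu$ conditioned on the ball. This gives (9) again.

In both cases $\mathbb E\max_iW_i\to0$, and the weights sum to one with probability tending to one. The noise contributes at most $\sigma^2\mathbb E\max_iW_i$ to the mean square error. Jensen's inequality and (9) handle the rest. ∎

**Lemma 4.** *Under F3, $\int|\eta(y)-\eta(x)|\,dP_{sQ}\to0$ as $s\to\infty$.*

*Proof.* Take $A=sQ$. Since $e^{-S}=\int_S^\infty e^{-u}du$, (5) gives

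$$E_x|\eta(y)-\eta(x)|=\int_0^\infty G(x,u)\,\omega\big(x,\sqrt{2u/s}\big)\,du .$$

Here $G(x,\cdot)$ is the conditional density of $S$ plus an independent standard exponential variable. Unconditionally, this sum has mean $\bar S+1$ and variance $O(D)$. For $x\in\mathcal G$, Lemma 1 gives $G\lesssim D^{-1/2}$. For fixed $\kappa\ge1$ and large $s$, splitting at $|u-\bar S|=\kappa\sqrt D$ gives

$$\int|\eta(y)-\eta(x)|\,dP_{sQ}\lesssim\kappa^{-2}+D^{-1}+\kappa\sup\big\{\mathbb E\,\omega(X,r):r^2\le2(\bar S+\kappa\sqrt D)/s\big\}.$$

As $s\to\infty$, we have $D\to\infty$, $D\le2\bar S$ and $\bar S/s\to0$. The supremum thus tends to zero by F3. Let $\kappa\to\infty$. ∎

### A.2 Separation from the full model

**Lemma 5.** *Let $\Gamma=\inf_{s\ge0}\|\Phi(A)-\Phi(sQ)\|_2>0$. There is an open set $O$ with $\mu(\partial O)=0$ such that, for an absolute constant $C$,*

$$\nu_A(O^c)\le C\Gamma^{-4},\qquad\sup_{s\ge0}\nu_{sQ}(O)\le C\Gamma^{-4}.$$

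*Proof.* Write $M=\Phi(A)$ and $M_s=\Phi(sQ)$, and note that $\|M\|_2\ge\Gamma$. For integers $l\ge0$, put $r_l=2^l\Gamma$ and

$$\mathcal S_l=\big\{s:\ \operatorname{tr}(MM_s)\ge\tfrac12\|M\|_2^2,\quad r_l\le\|M-M_s\|_2<2r_l\big\}.$$

*Step 1: $\mathcal S_l$ meets $O(4^l)$ dyadic intervals.* Take $s_1,\dots,s_N\in\mathcal S_l$ in distinct intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$. Since $\Phi(a)\asymp\min(a,1/a)$, we have $\sum_i\Phi(s_i\lambda)\lesssim\max_i\Phi(s_i\lambda)$ for every $\lambda>0$. Squaring and summing over the eigenvalues gives the middle inequality in

$$\frac{N^2}4\|M\|_2^2\le\Big\|\sum_iM_{s_i}\Big\|_2^2\lesssim\sum_i\|M_{s_i}\|_2^2\lesssim N4^l\|M\|_2^2 .$$

Thus $N\lesssim4^l$.

*Step 2: a net.* Since $1/\Phi(a)=a+2+1/a$, for $s,s'\in[s_0,2s_0)$ we have

$$\|M_s-M_{s'}\|_2^2\asymp\sum_j\Phi(s_0\lambda_j)^4\Big((s-s')\lambda_j+\Big(\frac1s-\frac1{s'}\Big)\frac1{\lambda_j}\Big)^2 .$$

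The right side is a quadratic form in $(s-s',1/s-1/s')$. On each dyadic interval, the family $(M_s)$ is therefore bi-Lipschitz equivalent to a subset of the Euclidean plane, with absolute constants. The set $\{M_s:s\in\mathcal S_l\}$ has diameter at most $4r_l$. By Step 1, it contains an $r_l/2$-net $\mathcal M_l$ with $O(4^l)$ elements.

*Step 3: tests.* For $M'=0$ or $M'\in\mathcal M_l$, put

$$U=\frac{M-M'}{\|M-M'\|_2},\qquad T_{M'}(y)=\langle Uy,y\rangle-\operatorname{tr}U(I-M).$$

This statistic has mean $0$ under $\nu_A$ and mean $\operatorname{tr}U(M-M_s)$ under $\nu_{sQ}$. Under all these laws its centered fourth moment is bounded by an absolute constant. Let

$$E=\{T_0\le\Gamma/4\}\cap\bigcap_{l\ge0}\ \bigcap_{M'\in\mathcal M_l}\{T_{M'}\le r_l/4\}.$$

Then $\nu_A(E^c)\lesssim\Gamma^{-4}+\sum_l4^lr_l^{-4}\lesssim\Gamma^{-4}$.

If $s$ belongs to no $\mathcal S_l$, the mean of $T_0$ under $\nu_{sQ}$ is at least $\Gamma/2$. If $s\in\mathcal S_l$, choose $M'\in\mathcal M_l$ within $r_l/2$ of $M_s$; the mean of $T_{M'}$ is then at least $r_l/2$. In both cases $\nu_{sQ}(E)\lesssim\Gamma^{-4}$.

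*Step 4: an open set.* By inner regularity, there are $\tau\asymp\Gamma^{-4}$ and a compact set $E_0\subset E$ with $\nu_A(E_0^c)\le\tau$ and $\sup_s\nu_{sQ}(E_0)\le\tau$. The map $s\mapsto\nu_{sQ}$ is weakly continuous on $[0,\infty]$ if we give it the value $\mu$ at $\infty$.

Suppose that every closed $1/i$-neighborhood of $E_0$ had mass above $2\tau$ under some $\nu_{s_iQ}$. At a limit point $s$ of $(s_i)$, the portmanteau theorem would give $\nu_{sQ}(E_0)\ge2\tau$, a contradiction. So all sufficiently small neighborhoods have mass at most $2\tau$, uniformly in $s$. Take an open one with $\mu$-null boundary. ∎

### A.3 Estimates for the grid

Assume H2, and let $Q_n$ correspond to Section 4.1. Let $(e_j)$ be an orthonormal basis of $\mathcal K$ with $Qe_j=\lambda_je_j$. Let $P^\perp$ be the orthogonal projection of $\mathcal K$ onto the functions vanishing on the grid, and let $P=I-P^\perp$. Put

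$$R_t=(I+tQ)^{-1},\qquad N_t=tR_t^{1/2}(Q_n-Q)R_t^{1/2}.$$

We use the usual interpolation inequalities for Sobolev norms, and extension operators bounded in both $L^2$ and $H^\beta$ [11]. The closure of $C_c^\infty(0,1)$ in $H^\beta$ consists of the functions whose derivatives of order less than $\beta-\frac12$ vanish at $0$ and $1$. Hence $\mathcal K$ has finite codimension in $H^\beta$, and $\lambda_j\asymp j^{-2\beta}$.

**Lemma 6.** *Let $t=m^{2\beta}$, with $m$ and $p$ sufficiently large.*

*(a) $Q_n$ has rank $p'\in\{p-1,p\}$, and $\lambda_j(Q_n)\asymp j^{-2\beta}$ for $j\le p'$.*

*(b) $\|\Phi(tQ_n)-\Phi(tQ)\|_2\lesssim\|N_t\|_2\lesssim m^{\beta+1/2}p^{-\beta}+m/p$.*

*(c) $\|P^\perp\Phi(tQ)\|_2^2\gtrsim m\min\{1,(m/p)^{2\beta}\}$.*

*Proof of (a).* Rescaling the inequality $\sum_{i\in\mathbb Z}g(i)^2\lesssim\|g\|_{H^\beta(\mathbb R)}^2$ gives $Q_n\le C(Q+p^{-2\beta}I)$. This proves the upper bound.

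For $j\le p-1$, put $w=\lfloor(p-1)/j\rfloor$. Take a function in $C_c^\infty(0,1)$ equal to $1$ on $[\frac14,\frac34]$, and rescale it to each interval $[(lw+\frac12)/p,((l+1)w+\frac12)/p]$, $0\le l<j$. On the span of these $j$ functions,

$$\|F_nf\|^2\gtrsim\|f\|^2\gtrsim j^{-2\beta}|f|^2 .$$

The min–max principle gives the lower bound.

If all elements of $\mathcal K$ vanish at $0$, the rank is $p-1$. Otherwise, Hermite interpolation at the endpoints shows that $\mathcal K$ contains a polynomial equal to $1$ at $0$. Multiply it by a smooth cutoff which equals $1$ near the endpoints and is supported within $1/(2p)$ of them. The product $f$ lies in $\mathcal K$, vanishes at the other grid points, and has $|f|^2\lesssim p^{2\beta-1}$. Adding it to the span for $j=p-1$ gives the bound for $j=p$.

*Proof of (b).* Let $R'=(I+tQ_n)^{-1}$. Since $\Phi(tQ)=R_t-R_t^2$, and likewise for $Q_n$, the first norm is at most $3\|R_t-R'\|_2$. Moreover,

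$$R_t-R'=R_t^{1/2}N_t(I+N_t)^{-1}R_t^{1/2}.$$

Split the spectrum of $N_t$ at $-\frac12$. The upper part contributes an operator of norm at most $1$ and Hilbert–Schmidt norm at most $2\|N_t\|_2$. The lower part has rank at most $4\|N_t\|_2^2$. Its contribution has operator norm at most $2$, because $R_t-R'$ has operator norm at most $1$. Hence $\|R_t-R'\|_2\le6\|N_t\|_2$.

Let $\zeta$ be the uniform probability measure on the grid minus Lebesgue measure on $[0,1]$. Then $\|N_t\|_2$ is the Hilbert–Schmidt norm of the form $t\int fg\,d\zeta$ when $\mathcal K$ carries the squared norm $|f|^2+t\|f\|^2$. Extend the functions to $2$-periodic ones, boundedly in $L^2$ and $H^\beta$, and expand them in Fourier series. With $w_l=(1+|l|/m)^{-2\beta}$ and $\hat\zeta(r)=\int e^{\mathrm i\pi r\tau}d\zeta(\tau)$, we obtain

$$\|N_t\|_2^2\lesssim\sum_{l,r\in\mathbb Z}w_lw_{l+r}|\hat\zeta(r)|^2\lesssim m\sum_{r\in\mathbb Z}w_r|\hat\zeta(r)|^2 .$$

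The second step uses $\sum_lw_l\lesssim m$ and $\max(|l|,|l+r|)\ge|r|/2$.

We have $\hat\zeta(0)=0$. For $0<|r|\le p$, summing the geometric series gives

$$|\hat\zeta(r)|\le\frac2p\Big|\frac1{e^{\mathrm i\pi r/p}-1}-\frac p{\mathrm i\pi r}\Big|\lesssim\frac1p .$$

For $|r|>p$, it gives $|\hat\zeta(r)|\lesssim(1+\operatorname{dist}(r,2p\mathbb Z))^{-1}$. Therefore

$$\|N_t\|_2^2\lesssim\frac{m^2}{p^2}+m\sum_{i\ge1}\Big(\frac m{ip}\Big)^{2\beta}\lesssim\frac{m^2}{p^2}+\frac{m^{2\beta+1}}{p^{2\beta}} .$$

*Proof of (c).* Let $\psi$ be smooth and $1$-periodic, with mean one, and equal to zero near the integers. Put $\psi_p(\tau)=\psi(p\tau)$ and $g=e_j\psi_p$. Then $g\in\mathcal K$ and $P^\perp g=g$. Expanding $\psi$ in its Fourier series gives

$$|g|\lesssim|e_j|+p^\beta\|e_j\|\lesssim(p/j)^\beta\qquad(j\le p).$$

Let $\bar e_j$ be obtained by averaging $e_j$ on each grid cell. The function $\psi_p-1$ has mean zero on each cell. By the fractional Poincaré inequality and interpolation,

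$$\Big|\int e_j^2(\psi_p-1)\Big|\lesssim\|e_j\|\,\|e_j-\bar e_j\|\lesssim p^{-1/2}\|e_j\|\,\|e_j\|_{H^{1/2}}\lesssim(j/p)^{1/2}\lambda_j .$$

For $j\le cp$ with $c$ small, it follows that $\langle e_j,g\rangle=\lambda_j^{-1}\int e_j^2\psi_p\ge\frac12$. Hence $|P^\perp e_j|\gtrsim(j/p)^\beta$.

Now $\|P^\perp\Phi(tQ)\|_2^2=\sum_j\Phi(t\lambda_j)^2|P^\perp e_j|^2$, and $\Phi(t\lambda_j)\gtrsim1$ for $j\asymp m$. If $m\le4p$, summing over $cm/8\le j\le cm/4$ gives the claim. If $m>4p$, sum over $m/2\le j\le m$ and use $\sum_j|Pe_j|^2\le p$. ∎

## Appendix B. Proofs of Theorems 1–4

**Proof of Theorem 1.**

*Proof of (a).* Choose $s_n$ so that $\|\Phi(A_n)-\Phi(s_nQ)\|_2$ is bounded. Arguing along subsequences, we may assume that $s_n\to\infty$ or that $s_n$ is bounded. In the second case $\|\Phi(s_nQ)\|_2$ is bounded, so we may take $s_n=0$.

Both covariances lie between $\frac34I$ and $I$. The Gaussian formula for relative entropy thus gives

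$$\mathrm{KL}(\nu_{A_n}\,|\,\nu_{s_nQ})\lesssim\|\Phi(A_n)-\Phi(s_nQ)\|_2^2\lesssim1 .$$

By the entropy inequality, there is a constant $C'$ such that, for every Borel set $E$,

$$\nu_{A_n}(E)\le\frac{C'}{\log(1/\nu_{s_nQ}(E))}.\tag{10}$$

Fix $\varepsilon\in(0,1)$, and choose $\delta\in(0,\varepsilon)$ with $C_\varepsilon C'/\log(1/\delta)\le\varepsilon$. Take a bounded Lipschitz function $g$ with $\int|\eta-g|\,d\mu<\varepsilon\delta$, and let $E=\{|\eta-g|>\varepsilon\}$. Then $\mu(E)\le\delta$.

For large $n$ we also have $\int|\eta-g|\,d\nu_{s_nQ}<\varepsilon\delta$. This is clear if $s_n=0$. If $s_n\to\infty$, integrate

$$|\eta(y)-g(y)|\le|\eta(y)-\eta(x)|+|\eta(x)-g(x)|+|g(x)-g(y)|$$

against $P_{s_nQ}$, and use Lemma 4 together with $\int d^2\,dP_{sQ}=2\bar S(sQ)/s\to0$.

Thus $\nu_{s_nQ}(E)\le\delta$. By (10) and Lemma 2, $\Pi_n(y\in E)\le2\varepsilon$ for large $n$. Since $g(y)-g(x)\to0$ in $\Pi_n$-probability,

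$$\limsup_n\Pi_n\big(|\eta(y)-\eta(x)|>3\varepsilon\big)\le3\varepsilon .$$

As $\varepsilon$ is arbitrary, Lemma 3 gives consistency. Taking for $F_n$ the identity, for which $\Gamma_n=0$, proves Proposition 2.

*Proof of (b).* Pass to a subsequence on which $\Gamma_n\to\infty$. Let $O_n$ be the set given by Lemma 5 for $A_n$. Then $\mu(O_n)\to0$, and $\Pi_n(y\in O_n)\to1$ by (8).

Let $\Pi^r$ be the law $\Pi$ built from $d$-balls of radius $r$. We claim that

$$\chi_n:=\sup_{r>0}\Pi^r(y\in O_n)\to0 .$$

Fix $\delta>0$. There is $r_\delta>0$ such that every $r\le r_\delta$ satisfies $r^2=2\bar S(sQ)/s$ for some $s$ with $D(sQ)\ge D_\delta$. For these radii, Lemma 2 gives $\Pi^r(y\in O_n)\le\delta+CC_\delta\Gamma_n^{-4}$. For $r>r_\delta$,

$$\Pi^r(y\in O_n)\le\int\min\Big\{1,\frac{\mu(O_n)}{\mu(\mathcal B(x,r_\delta))}\Big\}\,d\mu(x)\to0 .$$

This proves the claim.

Choose $n_1<n_2<\cdots$ with $\sum_i(\mu(O_{n_i})+\chi_{n_i})\le\varepsilon$. Put $O=\bigcup_iO_{n_i}$ and $\eta=\mathbb I_O$. The indicator of $\bigcup_{i\le l}O_{n_i}$ is continuous $\mu$-almost everywhere, so it satisfies F3. Hence, for every $l$,

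$$\limsup_{r\to0}\mathbb E\,\omega(X,r)\le\sum_{i>l}\big(\mu(O_{n_i})+\chi_{n_i}\big).$$

Letting $l\to\infty$ shows that $\eta$ satisfies F3.

On the other hand, $\Pi_{n_i}(y\in O)\to1$. Lemma 3 with $g=1$ shows that $\widetilde\eta_{n_i}(X)\to1$ in mean square. Along $(n_i)$, the risk therefore tends to $1-\mu(O)\ge1-\varepsilon$. ∎

To justify Remark 2, let the density lie between $c>0$ and $C$. Assumption F3 and the condition on $h_n$ are the same for the two laws. Inequality (9) holds with a larger constant if $\Pi_n$ is still built from $\mu$, using balls of mass $2k/(cn)$ in the $k$-NN case. The rest of the proof is unchanged, apart from replacing $\varepsilon$ by $\varepsilon/C$ in (b).

**Proof of Theorem 2, Corollary 1 and Theorem 4.**

Let $\alpha=2\beta$ for discretization and smoothing, and $\alpha=4\beta-1$ for eigenfunction expansions. Write

$$m=t_n^{1/(2\beta)},\quad m_s=s^{1/(2\beta)},\quad M=\Phi(A_n),\quad M_s=\Phi(sQ),\quad\Psi(u)=u(u/p)^\alpha .$$

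The conclusion of Lemma 6(a) holds in all three cases. For smoothing, this is because the quadratic form is comparable to that of the grid. Since $\Phi(a)\asymp\min(a,1/a)$, for large $s$ and $n$ we have

$$\|M_s\|_2^2\asymp m_s,\qquad\|M\|_2^2\asymp\begin{cases}m,&m\le p,\\ p(p/m)^{4\beta},&m>p.\end{cases}\tag{11}$$

Let $P^\perp$ project onto the kernel of $Q_n$. Then $P^\perp M=0$, so for large $s$,

$$\|M-M_s\|_2^2\ge\|P^\perp M_s\|_2^2\gtrsim\min\{m_s,\Psi(m_s)\}.\tag{12}$$

For discretization and smoothing, this is Lemma 6(c). For eigenfunction expansions, the middle term equals $\sum_{j>p}\Phi(s\lambda_j)^2\asymp\min\{m_s,\Psi(m_s)\}$, and the first inequality is an equality at $s=t_n$.

*Step 1: the criterion in terms of $m$.* Consider the sequence

$$\min\{p(p/m)^{4\beta},\ \Psi(m)\}.\tag{13}$$

Along indices where its first term is bounded, $\Gamma_n\le\|M\|_2$ is bounded by (11). Along indices where its second term is bounded, $\Gamma_n\le\|M-M_{t_n}\|_2$ is bounded for discretization, by Lemma 6(b), and for eigenfunction expansions, by the equality just noted.

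Conversely, in any of the three cases, suppose that $\|M-M_{s_n}\|_2$ is bounded. To show that (13) is bounded, we may argue along subsequences.

If $s_n$ is bounded, so is $\|M\|_2$. Since $m\to\infty$, (11) shows that the first term of (13) is bounded.

If $s_n\to\infty$, then (12) shows that $\Psi(m_{s_n})$ is bounded. Hence $m_{s_n}=o(p)$ and $\|M\|_2^2\asymp m_{s_n}=o(p)$. Suppose that $m>p$ infinitely often. Along those indices (11) forces $p/m\to0$, so the operator norm of $M$ tends to zero. But $M_{s_n}$ has $\gtrsim m_{s_n}$ eigenvalues bounded away from zero. This gives $\|M-M_{s_n}\|_2\to\infty$, a contradiction. So $m\le p$ eventually, (11) gives $m\asymp m_{s_n}$, and $\Psi(m)$ is bounded.

*Step 2: (13) is bounded if and only if $(\mathrm T_\alpha)$ holds.* Consider first the $k$-NN estimator. If $m\le p$, then (2) gives $L\asymp m$. The first terms of the two minima are then $\gtrsim p$, and the second terms are comparable.

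If $m>p$, then $L\gtrsim p$, so both second terms are $\gtrsim p$. Moreover,

$$2L=\sum_{j\le p'}\big(2\beta\log(m/j)+O(1)\big)=2\beta p'\log(m/p)+O(p).$$

Thus $p(p/m)^{4\beta}\asymp pe^{-4L/p'}$. This is bounded exactly when $4L\ge p\log p-O(p)$, that is, exactly when $pe^{-4L/p}=p(k/n)^{4/p}$ is bounded.

For the kernel estimator, (2) gives $h_n^2\asymp\min(m,p)\,m^{-2\beta}$. If $m\le p$, then $m\asymp h_n^{-2/(2\beta-1)}$, and both first terms are $\gtrsim p$. If $m>p$, then $p(p/m)^{4\beta}\asymp p^{4\beta-1}h_n^4$, and both second terms are $\gtrsim p$.

Theorem 1 now gives all three statements. ∎

**Proof of Theorem 3.**

*Proof of (a).* We use the notation of Section A.1 with $A=tQ$. Call $x$ *good* if

$$\sum_j\min\{1,(L/j)^{4\beta}\}\,|x_j|^3\le C_1L .$$

For a large constant $C_1$, Rosenthal's inequality shows that $X$ is good with probability $1-O(L^{-r})$ for every $r$. Fix a good $x$, and let $B$ be the $d$-ball around $x$ of mass $k/n$.

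*Step 1: choice of $t$.* Let $\mathcal T=[(cL)^{2\beta},(L/c)^{2\beta}]$, with $c$ small and fixed. For $t\in\mathcal T$ we have $D\asymp L$, and Lemma 1 gives $1\ge G(x,E_xS)\gtrsim L^{-1/2}$. By (4) and (5),

$$-\log\mu\{S\le E_xS\}=\frac12\sum_j\big[\log(1+a_j)-\rho_j+\rho_j^2x_j^2\big]+O(\log L).$$

At the right end of $\mathcal T$, the sum is $\gtrsim L/c$. At the left end it is $\lesssim c^{1/3}L$, because $\sum_j\log(1+a_j)\lesssim cL$ and

$$\sum_j\rho_j^2x_j^2\le D^{1/3}\Big(\sum_j\rho_j^2|x_j|^3\Big)^{2/3}.$$

The constants in these two endpoint bounds do not depend on $c$. By continuity, for $c$ small and $n$ large, some $t\in\mathcal T$ satisfies $B=\{S\le u\}$ with $u=E_xS$.

*Step 2: size of the perturbation.* Put $S'=td_n^2/2$ and $\Delta=S'-S-E_x(S'-S)$. Then $B'=\{S+\Delta\le u\}$ is a $d_n$-ball around $x$. By (3),

$$S'-S=\tfrac12\big\langle N_t(R_t^{1/2}x-z),\,R_t^{1/2}x-z\big\rangle .$$

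Consequently,

$$E_x\Delta^2\le v(x)^2:=\sup_{t\in\mathcal T}\big(\|N_t\|_2^2+|N_tR_t^{1/2}x|^2\big).$$

Let $t_0=L^{2\beta}$ and $f(t)=N_{t_0}R_{t_0}^{-1/2}R_tX$. On $\mathcal T$ we have $|N_tR_t^{1/2}X|\lesssim|f(t)|$. The operator $R_{t_0}^{-1/2}R_t$ and its derivative in $\log t$ are uniformly bounded there. By Lemma 6(b),

$$\mathbb E|f(t)|^2+\mathbb E|tf'(t)|^2\lesssim\delta_n^2 .$$

Since $\mathcal T$ has bounded logarithmic length, the fundamental theorem of calculus gives $\mathbb E\,v(X)^2\lesssim\delta_n^2$.

*Step 3: comparison of the balls.* Divide the coordinates into three classes according to $j$ modulo $3$. By (3), the part of $S$ belonging to one class has a characteristic function of modulus at most $\prod_j(1+\rho_j^2\xi^2)^{-1/4}$ at $\xi$, the product running over that class. Each class has $\gtrsim L$ indices with $\rho_j\gtrsim1$. By Fourier inversion, that part has a density bounded by $CL^{-1/2}$.

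Each Hermite term $z_i$, $z_i^2-1$ or $z_iz_j$ of $\Delta$ omits at least one class. We can therefore write $\Delta=\Delta_0+\Delta_1+\Delta_2$, where $\Delta_l$ does not involve class $l$ and $E_x\Delta_l^2\le v(x)^2$.

On $B\triangle B'$ we have $|S-u|\le3|\Delta_l|$ for some $l$. Conditioning on the coordinates outside class $l$ gives

$$\begin{aligned}\frac{\mu(B\triangle B')}{\mu(B)}=\frac{E_x[e^{S-u}\mathbb I_{B\triangle B'}]}{G(x,u)}&\lesssim\sqrt L\sum_lE_x\big[e^{3|\Delta_l|}\mathbb I_{\{|S-u|\le3|\Delta_l|\}}\big]\\&\lesssim\sum_lE_x\big[|\Delta_l|e^{3|\Delta_l|}\big].\end{aligned}$$

Gaussian polynomials of degree two have exponential tails on the scale of their $L^2$ norm. By the Cauchy–Schwarz inequality, the last sum is thus $\lesssim v(x)$ whenever $v(x)\le v_0$, for an absolute constant $v_0>0$.

*Step 4: the sample.* Let $\mathcal I$ and $\mathcal I'$ index the observations in $B$ and $B'$. The sets $\mathcal N$ and $\mathcal I$ are nested, and so are $\widetilde{\mathcal N}$ and $\mathcal I'$. Hence

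$$\#(\mathcal N\triangle\widetilde{\mathcal N})\le2\,|\#\mathcal I-k|+2\,\#(\mathcal I\triangle\mathcal I').$$

Both counts on the right are binomial. Writing $\Lambda=\#(\mathcal N\setminus\widetilde{\mathcal N})/k$, we get $\mathbb E(\Lambda^2|X=x)\lesssim v(x)^2+1/k$. This also holds when $v(x)>v_0$, because $\Lambda\le1$. Integrating over $x$ proves the first bound.

For uniform weights,

$$\mathbb E(\widetilde\eta_n(X)-\widehat\eta_n(X))^2\le4\sup|\eta|^2\,\mathbb E\Lambda^2+2\sigma^2/k .$$

Both risks are at least $\sigma^2/k$, so either side of the stated equivalence implies $\gamma_n/k\to0$. The triangle inequality, with $r$ large, completes (a).

*Proof of (b).* Choose $t$ with $J(tQ)=L$, so that $t^{1/(2\beta)}\asymp L$. Put $M=\Phi(tQ)$ and $\vartheta=\|P^\perp M\|_2$. Since $\delta_n\to\infty$, Lemma 6(c) gives $\vartheta\to\infty$. Define

$$T(y)=\langle P^\perp My,y\rangle-\operatorname{tr}(P^\perp M),\qquad E=\{T\le-\vartheta^2/2,\ \ |P^\perp MPy|^2\le\vartheta^3\}.$$

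Under $\nu_{tQ}$, the statistic $T$ has mean $-\vartheta^2$ and variance at most $2\vartheta^2$, while $|P^\perp MPy|^2$ has mean at most $\vartheta^2$. Thus $\nu_{tQ}(E)\to1$. By (8) and (9) for the full model, the expected number of $i\in\mathcal N$ with $X_i\notin E$ is $o(k)$.

Under $\mu$, the grid values of $y$ carry the same information as $Py$, and they are independent of $P^\perp y$. Given these values, $T$ has mean zero and variance at most $2\vartheta^2+|P^\perp MPy|^2$. Therefore

$$\mu(E\,|\,Py)\le4(2\vartheta^2+\vartheta^3)/\vartheta^4\to0$$

uniformly in $Py$. Conditioning on everything used to choose $\mathcal N^*$, we see that the expected number of $i\in\mathcal N^*$ with $X_i\in E$ is $o(k)$. Every index in $\mathcal N\cap\mathcal N^*$ is included in one of these two counts. ∎
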